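\documentclass[10pt, conference, compsocconf]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage{url}
\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{\emph{#1.}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calm}{\mathsf{calm}}
\newcommand{\alarm}{\mathsf{alarm}}

\begin{document}

\title{Half the Pot, a Confidential Contract, and a Bystander:\\ What it Takes to Extort a Finite Escrow among Risk-neutral Parties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice buys a physical good from Bob through an escrow smart contract that cannot see whether the good arrives. Goharshady showed that if they are the only parties and both are rational, then Bob can get paid without delivering. That attack locks $6m+4$ units in auxiliary contracts, where $m$ bounds the payoffs, and it leaves third-parties as a way out. We extend the impossibility to any number $n$ of untrusted parties and determine the capital that Bob needs. We consider finite escrows with a public history among risk-neutral, non-colluding parties, in which Bob is paid in \emph{some} subgame-perfect equilibrium and only he deploys auxiliary contracts. Let $P$ be the total stake. With one confidential auxiliary contract, one rational bystander and any capital above $P/2$, Bob gets paid without delivering in \emph{every} subgame-perfect equilibrium, at an arbitrarily small cost. For every $n$, there is an escrow against which $P/2$ is not enough. If the auxiliary contract must be transparent and the paying equilibrium is pure, then the worst-case capital is instead $(\kappa n+O(\sqrt n))P$, where $\kappa=0.2984\ldots$ is an explicit constant.
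\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Escrow and Extortion} Alice wants to buy a physical good from Bob at price $x$, and neither is willing to move first. They lock money in an escrow smart contract, which later asks them what happened and divides the money according to their answers. In BitHalo~\cite{bithalo}, for example, conflicting answers destroy both deposits. Goharshady~\cite{goharshady} proved that every two-party escrow satisfying six natural axioms can be extorted on a Turing-complete blockchain. Bob keeps the good and publicly binds himself to claim that he delivered it, after which a rational Alice agrees with him. If the payoffs lie in $[-m,m]$, this attack uses two auxiliary contracts holding $6m+4$ units in total. The theorem leaves two remedies: irrational parties and third-parties.

\paragraph{Untrusted Third-parties} A third-party that can be trusted does help. Schwartzbach~\cite{schwartzbach} designed an escrow around an arbiter with a fixed error rate below $1/2$, and Landis and Schwartzbach~\cite{landis} showed that it withstands strategic commitments by the traders. Decentralized courts such as Kleros~\cite{kleros} aim to do without trust. They employ jurors who put money at stake and are only assumed to maximize their payoffs. The theorem of~\cite{goharshady} does not cover them, and its proof does not carry over. Once Bob has bound himself, a lone Alice faces a decision problem, but Alice and the jurors still face a game, which may have an equilibrium in which they all tell the truth.

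\paragraph{Bribes that are Never Paid} It is known that promises can steer a one-round game almost for free. The ``$P+\epsilon$'' attack, conceived by Miller and described by Buterin~\cite{buterin}, does this for majority votes. Monderer and Tennenholtz~\cite{monderer} showed that any Nash equilibrium of a finite strategic-form game can be made dominant by promises that cost nothing in equilibrium, using private recommendations when the equilibrium is mixed. All of our attacks build on this idea.

\paragraph{Capital} On a blockchain, a promise is credible only if it is funded. Hence, what limits Bob is the \emph{capital} that he must lock, including money that is never spent. Suppose that an escrow has $n$ parties and holds a pot of $P$ units. Any one party might win the whole pot by disobeying Bob, so the direct approach promises about $P$ to each of them. This suggests that a large jury could price Bob out. Super-linear staking~\cite{chainlink} and alerting protocols~\cite{mouallem} exploit such an effect: by giving the stakes of silent nodes to those who raise an alert, they make bribery resistance quadratic in the number of nodes. Bribery budgets have also been studied for proof-of-stake ledgers~\cite{karakostas}, and the least collateral that makes an equilibrium unique has been studied for investment networks~\cite{babaioff}. These works treat particular families of games. We are not aware of earlier tight capital bounds for arbitrary escrows.

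\paragraph{Secrecy} We show that the value of a large jury depends on whether Bob's contract can keep a secret. Confidential contracts can be built from trusted hardware~\cite{ekiden}, and their use for vote buying was pointed out in~\cite{darkdao}. In economics, private offers and signals are known to help in eliminating unwanted equilibria of games with strategic complementarities~\cite{halac,morris}, and rarely used test branches are a classical tool of implementation theory~\cite{abreu}. Our main attack needs no complementarities. It pays a bystander a tiny fee to forecast whether the parties will obey. If she expects disobedience, the contract may secretly single out one party and offer it a reward. Only one party is singled out at a time, so one reward serves for all of them.

\paragraph{Our Contribution} We study finite escrows with a public history among $n\ge2$ risk-neutral, non-colluding parties. We assume that some subgame-perfect equilibrium $\sigma^*$ pays Bob the price, and that only Bob deploys and funds an auxiliary contract. An attack succeeds if, without delivering, he nets at least $x-\eps$ in every subgame-perfect equilibrium. For every $\eps>0$, we prove the following:
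\begin{compactitem}
\item If $\sigma^*$ is pure, then one transparent contract with capital $(n-1)P/2+\eps$ succeeds (Theorem~\ref{thm:bond}). For two parties, this is $m+\eps$ and is optimal. A variant covers every finite escrow satisfying the axioms of~\cite{goharshady}, with capital $2m+\eps$ in place of $6m+4$ (Corollary~\ref{cor:old}).
\item If $\sigma^*$ is pure and bystanders are available, then the worst-case capital of a transparent attack is $(\kappa n+O(\sqrt n))P$, where
\[
\kappa=\max_{\lambda>0}\frac{1-(1+\lambda)e^{-\lambda}}{\lambda}=0.2984\ldots
\]
We prove both the upper and the lower bound (Theorem~\ref{thm:transparent}).
\item Our main result is that a confidential contract with one bystander succeeds with capital $P/2+\eps$, for any number of parties and rounds and whether or not $\sigma^*$ is pure. For every $n$, there is an escrow against which capital $P/2$ is insufficient (Theorem~\ref{thm:main}).
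\end{compactitem}

In short, rational third-parties do not remove extortion in this model. They can multiply the capital of a transparent attack by a factor proportional to $n$, but they cannot raise the threshold for a confidential attack above half the pot.

\section{Escrow with Untrusted Third-parties}\label{sec:model}

In this section, we specify escrows and auxiliary contracts, and introduce the escrow used in our lower bounds.

\subsection{Specification of an Escrow Contract}\label{sec:spec}

There are $n\ge2$ parties: Alice, Bob and $n-2$ third-parties. Party $i$ has paid a \emph{stake} $d_i\ge0$, and the \emph{pot} is $P=\sum_i d_i>0$. A deposit that might be requested later is counted in the stake and returned if unused.

After the delivery deadline, the parties play a \emph{settlement game} of $T\ge1$ rounds. In a round with public history $h$, they simultaneously choose actions $a_i$ from finite nonempty sets $A_i(h)$. Silence counts as an action. The profile $a$ is then appended to the history, together with a fresh public coin that has finitely many values. At a final history $z$, party $i$ receives a \emph{payout} $u_i(z)$, where
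\[
u_i(z)\ge0\quad\text{and}\quad \textstyle\sum_i u_i(z)\le P.
\]
Its \emph{net payoff} is $u_i(z)-d_i$. The escrow is \emph{sequential} if at every history at most one party has more than one action. By allowing escrows that are not sequential, we grant the designer perfect simultaneity, which commitment schemes only try to imitate.

All parties maximize their expected money, and the value or cost of the good is an additive term. The contract cannot observe the delivery. So, the settlement game is the same whether or not Bob delivered. The truth may be common knowledge among all $n$ parties, but it can only affect which equilibrium they play. Unless we say ``Nash equilibrium'', an \emph{equilibrium} is a subgame-perfect equilibrium in behavior strategies. We impose one axiom:

\begin{compactitem}
\item \textbf{Axiom of Payment}: The settlement game has an equilibrium $\sigma^*$ in which Bob's expected net payoff is the price $x>0$.
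\end{compactitem}
If this axiom fails, then rational play of the escrow does not give Bob the price even when he delivers.

\subsection{Specification of an Auxiliary Contract}

Before the settlement, Bob publicly deploys an \emph{auxiliary contract} and deposits $K$ units in it. We call $K$ its \emph{capital}. The contract runs a finite protocol. It can toss coins, read the escrow's history after each round, and exchange messages from finite sets with the parties and with finitely many \emph{bystanders}. A bystander is a rational agent who has no role or stake in the escrow. At the end, the contract pays out nonnegative amounts totalling at most $K$ and burns the rest. It cannot charge anyone, act on anyone's behalf, observe the good or alter the escrow. In particular, actions within a round remain simultaneous.

An auxiliary contract is \emph{transparent} if its coins and outputs are public and it proceeds in steps in which messages are sent simultaneously and then published. A step may coincide with a round of the escrow. A \emph{confidential} contract may also hold secret state and communicate privately with each participant.

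The two contracts together form a finite extensive game with perfect recall. Every such game has an equilibrium~\cite{selten}, and every finite strategic-form game has a mixed Nash equilibrium~\cite{nash}. These are the only external results that we use.

\paragraph{Definition of Extortion} Suppose that Bob does not deliver. His auxiliary contract is an \emph{$\eps$-extortion} if, in every equilibrium of the combined game, the escrow's final history is distributed as under $\sigma^*$ and Bob's expected net payoff from the two contracts is at least $x-\eps$. The contract \emph{fails} if this payoff is at most $0$ in some equilibrium. A contract that fails is not an $\eps$-extortion for any $\eps<x$.

\subsection{The Voting Escrow}\label{sec:voting}

Let $0<x\le P/n$. In the \emph{voting escrow} $V_n$, every party stakes $P/n$. There is one round, in which each party either \emph{confirms} the delivery or \emph{objects}. Let $N$ be the number of objectors.
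\begin{compactitem}
\item If $N=0$, the stakes are returned, except that $x$ units move from Alice to Bob.
\item If $N=1$, the pot is burned.
\item If $N\ge2$, the objectors share the pot equally.
\end{compactitem}
Unanimous confirmation is a pure equilibrium, so the axiom holds. Unanimous objection is also an equilibrium, and it refunds everyone. The escrow $V_2$ is BitHalo with equal deposits. For larger $n$, the third rule adapts the rewards of~\cite{chainlink,mouallem}, and the second accounts for the fact that an objection cannot be checked.

\section{The Bond Attack}\label{sec:bond}

\subsection{Attacking One Round at a Time}\label{sec:gadget}

All of our attacks share a structure that lets Bob reuse the same money in every round. Fix a \emph{pool} $W\ge0$ and a small \emph{fee} $b\in(0,P]$. Bob deposits $W+T(n+1)b$. The contract keeps a vector $w$ of nonnegative \emph{claims} on the pool, one per party, with $\sum_i w_i\le W$. Initially, Bob's claim is $W$.

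At each history $h$, the contract runs a \emph{gadget}, i.e.~a finite protocol that surrounds the current round and involves the parties and at most one bystander. The gadget credits each of these participants with an amount in $[0,b]$, may overwrite the claims, and ends by publishing all of its messages and coins. After the last round, the contract pays the credits and the final claims.

Let $v_i(a)$ be the expected payout of party $i$ if $a$ is played at $h$ and $\sigma^*$ is followed afterwards. We omit $h$ from the notation and extend $v_i$ to mixed actions by taking expectations. We have $v_i\ge0$ and $\sum_i v_i\le P$. Since $\sigma^*$ is subgame perfect, $\sigma^*(h)$ is a Nash equilibrium of the game with payoffs $v_i$.

The \emph{round game} at $(h,w)$ consists of the gadget and this one round. Its payoff to party $i$ is $v_i(a)$, plus $i$'s claim after the round, plus $i$'s credit for the round. The bystander's payoff is her credit. A gadget is \emph{sound} if, for every $w$ and in every Nash equilibrium of the round game, $a$ has distribution $\sigma^*(h)$ and, with probability one, the claims are unchanged and each participant is credited $b$.

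Suppose that all gadgets are sound, and fix an equilibrium of the combined game. Everything is public between rounds, so each round starts a subgame. We show by induction on the number $t$ of remaining rounds that, in each such subgame, the escrow's history evolves as under $\sigma^*$, the claims do not change, and each participant earns a further $tb$. This is trivial for $t=0$. If it holds for $t-1$, then after any play of the current round, each participant's expected total payoff is its payoff in the round game plus a constant. Thus, play in the current round is a Nash equilibrium of the round game, and soundness gives the statement for $t$. For $t=T$, Bob's expected net payoff is
\[
x+W+Tb-\bigl(W+T(n+1)b\bigr)=x-Tnb.
\]
We have proved:

\begin{lemma}\label{lem:rounds}
If $T(n+1)b\le\eps$ and the gadget at every history is sound, then the contract above is an $\eps$-extortion with capital at most $W+\eps$.
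\end{lemma}

\subsection{Two Inequalities}

Throughout the paper, let $\eta=b/(4P)$. The first inequality says that the fee alone secures a party's obedience when the others almost always obey. Let $r_{-i}$ have distribution $\sigma^*_{-i}(h)$, and let $a_{-i}$ be a random profile with $\Pr[a_{-i}\ne r_{-i}]\le\eta$. For every action $s$ in the support of $\sigma_i^*(h)$ and every action $s'$,
\begin{equation}\label{eq:fee}
b+\E\, v_i(s,a_{-i})-\E\, v_i(s',a_{-i})\ \ge\ b-2P\eta\ >\ 0 .
\end{equation}
Indeed, replacing $a_{-i}$ by $r_{-i}$ changes each expectation by at most $P\eta$, and $s$ is a best response to $\sigma^*_{-i}(h)$.

For the second inequality, suppose that $\sigma^*(h)$ is a pure profile $a^*$. Given $a$, let $S=\{i: a_i\ne a_i^*\}$ be the set of \emph{deviators}. The other parties \emph{obey}. Then
\begin{equation}\label{eq:pot}
\sum_{i\in S}\bigl(v_i(a)-v_i(a_i^*,a_{-i})\bigr)\ \le\ P\cdot\ind[\,|S|\ge2\,].
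\end{equation}
For $|S|\le1$, this holds because $a^*$ is a Nash equilibrium. For $|S|\ge2$, it holds because $v_i\ge0$ and $\sum_i v_i\le P$.

We apply~\eqref{eq:pot} to gadgets in which the parties choose nothing but their actions. For a play of such a round game, let $G$ be the sum, over $i\in S$, of the increase in $i$'s payoff had $i$ alone switched to $a_i^*$. Then $\E\,G$ is the sum over all parties of the gain from obeying with certainty. Hence, $\E\,G\le0$ in every Nash equilibrium.

\subsection{The Bond Gadget}

Suppose that $\sigma^*$ is pure, and let $W=(n-1)P/2$. The gadget credits $b$ to each party that obeys. If $S=\emptyset$, it leaves the claims unchanged. Otherwise, it erases them and divides the pool equally among the parties that obeyed, if there are any.

If $|S|=1$, then by obeying, the deviator would gain the fee and keep its old claim. So, $G\ge b$ by~\eqref{eq:pot}. If $|S|=s\ge2$, then by obeying, each deviator would gain the fee and a claim of $W/(n-s+1)$. By~\eqref{eq:pot},
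\[
G\ \ge\ sb+\frac{sW}{n-s+1}-P\ \ge\ sb+\frac{2W}{n-1}-P\ =\ sb.
\]
Since $\E\,G\le0$, every Nash equilibrium has $S=\emptyset$ with probability one, and the gadget is sound. In a sequential escrow, $|S|\ge2$ is impossible, so $W=0$ works. Lemma~\ref{lem:rounds} gives the following theorem:

\begin{theorem}\label{thm:bond}
Consider an $n$-party escrow as in Section~\ref{sec:spec} that satisfies the axiom of payment with a pure $\sigma^*$. For every $\eps>0$, it admits a transparent $\eps$-extortion with no bystander and capital at most $(n-1)P/2+\eps$. If the escrow is sequential, capital $\eps$ suffices.
\end{theorem}

\subsection{Recovering the Two-party Theorem}

The axioms of~\cite{goharshady} do not require Bob's own strategy to be optimal. We can drop this requirement, too, by letting Bob bind himself as he does there. Suppose that $\sigma^*$ is pure and gives Bob an expected net payoff of $x$, but is only known to be an equilibrium of the \emph{restricted game} in which Bob must follow $\sigma^*_{\mathrm{Bob}}$.

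Bob takes the contract of Theorem~\ref{thm:bond} for the restricted game and $\eps/2$. He adds a deposit of $P+\eps/2$, to be returned at the end, and a rule that burns everything in this contract if he ever departs from $\sigma^*_{\mathrm{Bob}}$. At a history where he has not yet departed, following $\sigma^*_{\mathrm{Bob}}$ to the end brings him more than $P$, while departing brings at most $P$. So, he never departs at these histories in an equilibrium. Play at these histories is therefore an equilibrium of the restricted game with its auxiliary contract, and Theorem~\ref{thm:bond} applies. For $n=2$, the restricted game is sequential. This proves:

\begin{corollary}\label{cor:old}
Suppose that a pure equilibrium $\sigma^*$ of the restricted game gives Bob an expected net payoff of $x$. For every $\eps>0$, there is a transparent $\eps$-extortion with no bystander and capital at most $(n+1)P/2+\eps$. For $n=2$, capital $P+\eps$ suffices.
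\end{corollary}

For escrows with finite action sets, this contains the theorem of~\cite{goharshady}. Its axioms of agreement and incentives provide a pure strategy of Bob against which Alice can agree, with net payoffs $(-x,x)$, and gets less than $-x$ otherwise. Backward induction gives a pure reply of Alice that is optimal at every history, and this reply must agree. So, the corollary applies. Since net payoffs lie in $[-m,m]$, we can take both stakes to be $m$, and the capital is $2m+\eps$.

\section{Transparent Auxiliary Contracts}\label{sec:transparent}

The capital of the bond attack grows linearly with $n$. We now show that linear growth is unavoidable for transparent contracts, and we find the exact rate.

Let $Y_\lambda$ be a Poisson variable with mean $\lambda$, and define
\begin{equation}\label{eq:phi}
\varphi(\lambda)=\frac{\Pr[Y_\lambda\ge2]}{\lambda}=\E\Bigl[\frac1{Y_\lambda+1}\Bigr]-e^{-\lambda}.
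\end{equation}
Both expressions equal $(1-(1+\lambda)e^{-\lambda})/\lambda$. This function tends to $0$ at $0$ and at $\infty$, so it attains its maximum $\kappa$ at some $\lambda^*$. Its derivative has the sign of $1+\lambda+\lambda^2-e^\lambda$, which is positive on $(0,1]$. Hence, $\lambda^*>1$. Numerically, $\lambda^*\approx1.793$.

We use the following standard coupling. A Bernoulli variable with mean $p<1$ is distributed as $\min\{1,Y_\lambda\}$ for $\lambda=-\ln(1-p)$, and $\lambda\le p/(1-p)$. Thus, a sum of independent Bernoulli variables with means $p_i<1$ is stochastically dominated by $Y_\Lambda$, where $\Lambda=-\sum_i\ln(1-p_i)$.

\subsection{Hiring a Forecaster}\label{sec:forecaster}

Our remaining gadgets use one bystander, the \emph{forecaster}. She sends either the message $\calm$ or one of finitely many \emph{alarms}. After $\calm$, she is credited $b$ if all parties obey and $0$ otherwise. After an alarm, she is credited
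\[
b(1-\eta)+\tfrac12 b\eta\cdot\mathrm{score},
\]
where $\mathrm{score}\in[0,1]$ is specified by the gadget. Fix a Nash equilibrium, and let $q$ be the probability that all parties obey if she sends $\calm$. Then $\calm$ earns $bq$ in expectation, while every alarm earns between $b(1-\eta)$ and $b(1-\eta/2)$. Consequently:
\begin{compactitem}
\item[(F1)] If she sends $\calm$ with positive probability, then $q\ge1-\eta$.
\item[(F2)] If $q=1$, she sends $\calm$ with probability one.
\item[(F3)] Every alarm that she sends with positive probability has the highest expected score among all alarms.
\end{compactitem}

\subsection{An Attack with a Forecaster}\label{sec:suspects}

Suppose that $\sigma^*$ is pure and $n\ge3$. Let
\[
k=\lceil\sqrt n\,\rceil+1,\qquad c=\frac{\kappa k}{k-1},\qquad W=(k+cn)P.
\]
Then $k\le n$ and $W\le(\kappa n+2\sqrt n+2)P$. The gadget is as follows:
\begin{compactenum}
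\item Simultaneously with the round, the forecaster sends $\calm$ or $\alarm(H)$, where $H$ is a set of $k$ parties. The score of this alarm is $|S\cap H|/k$.
\item Each party that obeys is credited $b$.
\item After $\calm$, the claims are unchanged. After $\alarm(H)$, the new claim is $P$ for an obedient party in $H$, $cP$ for an obedient party outside $H$, and $0$ for a deviator.
\end{compactenum}

Fix a Nash equilibrium of the round game. First, suppose that $\calm$ has positive probability. By (F1) and~\eqref{eq:fee}, every party strictly prefers to obey, since obeying never lowers its claim. So, $q=1$, and by (F2) the forecaster always sends $\calm$. This is the outcome required for soundness.

It remains to exclude that she always sends an alarm. Let $p_i$ be the probability that $i$ deviates. By (F3), every set $H$ that she uses consists of $k$ parties with the largest $p_i$. For such an $H$, we claim that
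\begin{equation}\label{eq:two}
\Pr[\,|S|\ge2\,]\ \le\ \sum_{i\in H}p_i+c\sum_{i\notin H}p_i .
\end{equation}
This is trivial if $\sum_{i\in H}p_i\ge1$. Otherwise, $p_i<1/k$ for all $i\notin H$. The number of deviators outside $H$ is then dominated by $Y_\Lambda$ with $\Lambda\le\frac{k}{k-1}\sum_{i\notin H}p_i$, so it is at least two with probability at most $\kappa\Lambda$. If $|S|\ge2$, then either a member of $H$ deviates or two parties outside $H$ do. A union bound gives~\eqref{eq:two}.

By~\eqref{eq:pot}, every play with $\alarm(H)$ satisfies
\[
G\ \ge\ b|S|+P\bigl(|S\cap H|+c|S\setminus H|-\ind[\,|S|\ge2\,]\bigr).
\]
As $H$ and $S$ are independent, \eqref{eq:two} gives $0\ge\E\,G\ge b\sum_ip_i$. Hence, $q=1$, which contradicts (F2). So, the gadget is sound.

\subsection{A Defense Against Transparent Contracts}\label{sec:defense}

Let $n\ge6$. We show that every transparent contract with capital
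\begin{equation}\label{eq:small}
K<(\kappa(n+1)-1)P
\end{equation}
fails against the voting escrow $V_n$.

The combined game proceeds in publicly observed steps, so we can construct an equilibrium backwards, choosing a Nash equilibrium for each step given the continuation payoffs. After the vote, we choose arbitrarily. At a history where the vote takes place, we then face a finite one-shot game $\Gamma$. Each party chooses a vote and a message, and each bystander chooses a message. The payoffs are the payouts of $V_n$ plus nonnegative amounts totalling at most $K$. It suffices to find, in every such $\Gamma$, a Nash equilibrium in which Bob's expected net payoff is at most $0$. Any choices at the earlier steps then complete the construction.

Let $f(0)=0$ and $f(j)=P/(j+1)$ for $j\ge1$, and let $N_{-i}$ count the objectors other than $i$. By objecting, party $i$ secures an expected payoff of at least $\E f(N_{-i})$.

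\paragraph{Step 1: An equilibrium with objections} Add a fictitious referee to $\Gamma$, who simultaneously chooses \emph{on} or \emph{off}. If he chooses on, every objector receives an extra $P+K+1$, and the referee receives $\ind[N=0]-e^{-\lambda^*}$. If he chooses off, nothing is added and he receives $0$. Take a Nash equilibrium of this game. Let $p_i$ be the probability that $i$ objects, and let $\pi=\Pr[N=0]=\prod_i(1-p_i)$.

If $\pi>e^{-\lambda^*}$, the referee is surely on. Then every party objects and $\pi=0$, a contradiction.

Suppose that $\pi=e^{-\lambda^*}$. Every pure strategy used by party $i$ earns at least $\E f(N_{-i})$. We multiply this inequality by the probability of the strategy, and sum over all confirming strategies of all parties. By independence, the expected total payoff of the confirming parties is at least
\[
\sum_i(1-p_i)\,\E f(N_{-i})=\E[(n-N)f(N)].
\]
Confirming parties receive nothing from the referee, and they receive a payout from $V_n$ only if $N=0$. So, the same total is at most $\pi P+K$. Since
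\[
(n-N)f(N)=(n+1)f(N)-P\cdot\ind[N\ge1],
\]
we obtain $K\ge(n+1)\,\E f(N)-P$. Now $-\sum_i\ln(1-p_i)=\lambda^*$, so $N$ is dominated by $Y_{\lambda^*}$. By~\eqref{eq:phi},
\[
\E f(N)=P\Bigl(\E\Bigl[\frac1{N+1}\Bigr]-e^{-\lambda^*}\Bigr)\ge P\varphi(\lambda^*)=\kappa P.
\]
This contradicts~\eqref{eq:small}.

Therefore, $\pi<e^{-\lambda^*}$ and the referee is surely off. The other strategies form a Nash equilibrium of $\Gamma$ itself.

\paragraph{Step 2: Bob gains nothing} We first note that $\Pr[N=1]\ge\pi$. This is trivial if $\pi=0$, and otherwise
\[
\Pr[N=1]=\pi\sum_i\frac{p_i}{1-p_i}\ge\pi\ln\frac1\pi\ge\pi\lambda^*\ge\pi.
\]
Let $D=(n-1)P/n$ be the total stake of the parties other than Bob, and let $F=\sum_{i\ne\mathrm{Bob}}f(N_{-i})$. If $N\ge2$, each term of $F$ is at least $P/n$, so $F\ge D$. If $N=1$, at least $n-2$ terms equal $P/2$, so $F\ge2P\ge2D$ because $n\ge6$. Hence,
\[
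\E F\ge D\,\bigl(\Pr[N\ge2]+2\Pr[N=1]\bigr)\ge D.
\]
The parties other than Bob thus receive at least $D$ in expectation. The two contracts hold $P+K$, so Bob receives at most $P/n+K$, which is what he paid in. The contract fails.

Combining this defense with Section~\ref{sec:suspects} and Lemma~\ref{lem:rounds}, we obtain:

\begin{theorem}\label{thm:transparent}
Let $n\ge6$ and $\eps>0$. Every $n$-party escrow as in Section~\ref{sec:spec} that satisfies the axiom of payment with a pure $\sigma^*$ admits a transparent $\eps$-extortion with one bystander and capital at most
\[
(\kappa n+2\sqrt n+2)P+\eps.
\]
Against the voting escrow $V_n$, every transparent auxiliary contract with capital below $(\kappa(n+1)-1)P$ fails, however many bystanders it uses.
\end{theorem}

We do not propose $V_n$ for practical use, since any two parties who secretly collude can take its pot. Its role is to show that $\kappa$ cannot be improved.

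\section{The Drill Attack}\label{sec:drill}

\subsection{A General Attack with a Confidential Contract}

The defense above works because a few expected objections tempt nearly all parties at once, and Bob cannot compensate them all. We now show that a confidential contract avoids this obstacle in every escrow. Two ideas are involved. First, when disobedience is forecast, a party that receives an instruction should believe that it is probably the only one who did. Then the whole pool can be offered to it. Second, whatever the uninstructed parties do, at most one of them expects more than half the pot. So, a pool just above $P/2$ wins over all parties but one, and the last party follows because $\sigma^*$ is an equilibrium.

In this section, $\sigma^*$ may be mixed. Fix $\gamma>0$ and let
\[
W=\frac P2+\gamma,\qquad \delta=\min\Bigl\{\frac1{2n},\frac{\gamma}{4nP}\Bigr\}.
\]
Let $\rho=1-\delta^2-(n-1)\delta$, and note that $\rho\ge1-n\delta\ge1/2$. The gadget at history $h$ has the following steps:
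\begin{compactenum}
\item The forecaster privately sends $\calm$ or $\alarm(j)$, where $j$ is a party. In the latter case, we say that she \emph{names} $j$.
\item The contract secretly selects a \emph{mode}. After $\calm$, the mode is \emph{live}. After $\alarm(j)$, it is live with probability $\delta^2$, \emph{drill $i$} with probability $\delta$ for each $i\ne j$, and \emph{idle} with probability $\rho$.
\item Independently, the contract draws a secret profile $r$ from the product distribution $\sigma^*(h)$. It privately sends party $i$ the instruction $r_i$ if the mode is live or drill $i$, and the blank symbol $\bot$ otherwise.
\item The round is played. An instructed party $i$ \emph{obeys} if $a_i=r_i$.
\item In live mode, each obedient party is credited $b$. The parties receive no other credits. In drill $i$, all claims are erased, and $i$ obtains the claim $W$ if it obeyed. In the live and idle modes, the claims are unchanged.
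\item The forecaster is credited as in Section~\ref{sec:forecaster}. The score of $\alarm(j)$ is $v_j(a)/P$ in idle mode and $0$ in the other modes. Finally, all messages and coins are published.
\end{compactenum}

To prove soundness, fix a Nash equilibrium of the round game. Let $\alpha$ be the probability of an alarm, and let $\beta_i$ be the mixed action of party $i$ on receiving $\bot$. The number $q$ of Section~\ref{sec:forecaster} is the probability that all parties obey in live mode.

Live mode has probability at least $\delta^2$, so every instruction in the support of $\sigma_i^*(h)$ is received with positive probability, and $i$ must respond to it optimally. On receiving it, $i$ knows that the mode is live or drill $i$. Since $r$ is independent of the mode, $i$ weighs these two modes in proportion to their prior probabilities.

\paragraph{Step 1: Obedience pays in a drill} Suppose that drill $i$ has positive probability. We show that, conditional on this mode and on any instruction, obeying beats every other action by at least $\gamma/2$.

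By assumption, $\alpha>0$ and some $j\ne i$ is named with positive probability. For each party $\ell$, the expected score of $\alarm(\ell)$ is $\rho\, v_\ell(\beta)/P$. By (F3), $v_i(\beta)\le v_j(\beta)$. As $v_i(\beta)+v_j(\beta)\le P$, we get
\[
v_i(\beta)\le P/2 .
\]
Party $i$ receives $\bot$ in idle mode, which has probability $\alpha\rho$, and in the drills of other parties, which have total probability at most $\alpha n\delta$. In none of these modes does its action affect its claim or its credit. Replacing $\beta_i$ by an action $s$ cannot be profitable, so
\[
\alpha\rho\,\bigl(v_i(s,\beta_{-i})-v_i(\beta)\bigr)-\alpha n\delta P\le0 .
\]
Therefore, for every action $s$,
\[
v_i(s,\beta_{-i})\le\frac P2+2n\delta P\le\frac P2+\frac\gamma2 .
\]
In drill $i$, all other parties receive $\bot$ and play $\beta_{-i}$. Hence, disobeying gives $i$ at most $P/2+\gamma/2$, whereas obeying gives at least $W=P/2+\gamma$.

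\paragraph{Step 2: Obedience pays if the others obey} Suppose that, in live mode, the parties other than $i$ all obey with probability at least $1-\eta$. Their instructions and actions in this mode are independent of $r_i$. So, by~\eqref{eq:fee}, obeying is strictly best for $i$ conditional on live mode and on any instruction. By Step~1, it is also strictly best in drill $i$, if that mode can occur. Thus, $i$ obeys every instruction with probability one.

\paragraph{Step 3: The forecaster cannot always raise an alarm} Suppose that $\alpha=1$, and let $j^*$ be a party that is named with the highest probability. Every $i\ne j^*$ is named with probability at most $1/2$. So, drill $i$ has probability at least $\delta/2$, while live mode has probability $\delta^2$. Compared with any other action, obeying gains at least $\gamma/2$ in the drill and loses at most $P$ in live mode. Since $\delta\le\gamma/(8P)$,
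\[
\frac\delta2\cdot\frac\gamma2-\delta^2P>0 .
\]
Hence, every $i\ne j^*$ obeys every instruction. By Step~2, so does $j^*$. Then $q=1$, and (F2) contradicts $\alpha=1$.

\paragraph{Step 4: Everyone obeys} By Step~3, $\calm$ has positive probability, so $q\ge1-\eta$ by (F1). Step~2 now applies to every party and gives $q=1$. By (F2), the forecaster sends $\calm$ with probability one. Therefore, the mode is live, $a=r$ has distribution $\sigma^*(h)$, the claims are unchanged, and each participant is credited $b$.

The gadget is thus sound. Taking $\gamma=\eps/2$ and applying Lemma~\ref{lem:rounds} with $\eps/2$ gives an $\eps$-extortion with capital at most $P/2+\eps$. Note that no drill is ever held in equilibrium, and Bob recovers the entire pool.

\subsection{A Matching Defense}

Let $0<x\le P/2$. Consider the voting escrow $V_2$ between Alice and Bob, together with $n-2$ parties who have no stake and no choices. Fix any auxiliary contract with capital $K\le P/2$. It may be confidential and use any number of bystanders. We construct an equilibrium in which Alice and Bob always object.

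For $\theta\in(0,1)$, modify the combined game by replacing each of the two votes with a chance move that objects with probability $1-\theta$. All other moves and information sets are unchanged. The modified game is finite and has perfect recall, so it has an equilibrium. Every subgame of the original game is also a subgame of the modified one. Let $\theta\to0$ along a sequence on which these equilibria converge, and complete the limit by letting both voters object at every voting information set. Payoffs in each subgame are continuous in $\theta$ and in the strategies. So, in the resulting profile, nobody gains in any subgame by changing only moves other than votes.

Now consider a pure deviation of a voter in some subgame, and compare it with the strategy that always objects but is otherwise identical. The two produce the same play unless the deviation reaches a vote and confirms. In that event, the other voter objects: the votes are simultaneous, so a subgame containing one of them contains both. The confirming voter gets nothing from the escrow and at most $K\le P/2$ from the auxiliary contract. By objecting, this voter would get $P/2$ from the escrow alone. So, the strategy that always objects is at least as good as the deviation. It changes only moves other than votes, and is therefore not profitable.

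The profile is thus an equilibrium. In it, the escrow refunds both stakes and Bob recovers at most $K$ from his contract, so the contract fails. Together with the drill attack, this establishes our main theorem:

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $\eps>0$. Every $n$-party escrow as in Section~\ref{sec:spec} that satisfies the axiom of payment admits an $\eps$-extortion by a confidential auxiliary contract with one bystander and capital at most $P/2+\eps$. This is optimal: whenever $0<x\le P/2$, there is such an escrow, with a pure $\sigma^*$, against which every auxiliary contract with capital at most $P/2$ fails.
\end{theorem}

For $n=2$, the second part also shows that the capital $P/2+\eps$ in Theorem~\ref{thm:bond} is optimal.

\paragraph{Assumptions} The scope of Theorem~\ref{thm:main} is set by the following assumptions:
\begin{compactitem}
\item \textbf{Rationality.} All participants are risk-neutral and play a non-cooperative equilibrium. In particular, the forecaster has correct expectations about the parties' strategies. As in~\cite{goharshady}, only Bob deploys auxiliary contracts. We make no claim about coalitions or counter-contracts of the other parties.

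\item \textbf{No Trusted Evidence.} The escrow receives no trusted signal about the delivery, and the parties hold no private information when the settlement begins. An arbiter with a fixed error rate, as in~\cite{schwartzbach}, is outside the model.

\item \textbf{Public History.} Bob's contract must be able to read each round's actions once the round is over. Escrows that hide actions permanently are not covered. Both of our defenses rely on ideal simultaneous moves, whereas the attacks apply whether or not the escrow has them.

\item \textbf{Confidentiality.} We treat the confidential contract as an ideal primitive and ignore transaction fees and interest. By Theorem~\ref{thm:transparent}, a transparent contract cannot replace it when $n$ is large. If Bob is rich enough and $\sigma^*$ is pure, Theorem~\ref{thm:bond} needs much less: its contract only compares the recorded actions with $\sigma^*$ and divides a deposit.

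\item \textbf{The Bystander.} The forecaster is untrusted, deposits nothing and needs no information about the good. However, our proof uses the fact that she has no stake in the escrow. We do not know whether the threshold $P/2$ can be reached without her when $n\ge3$.
\end{compactitem}

\section{Conclusion}

We asked whether untrusted third-parties can protect the buyer of a physical good from extortion. For finite escrows with a public history and risk-neutral, non-colluding parties, they cannot do so against a seller with enough capital. With a confidential contract and one bystander, he can force the outcome of any equilibrium in which he is paid, and the worst-case threshold for his capital is exactly half the pot, regardless of the number of parties. If his contract must be transparent and that equilibrium is pure, the worst-case threshold is $(\kappa n+O(\sqrt n))P$. Hence, the extra protection that a large jury offers beyond its stakes depends on the attacker being unable to keep secrets.

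\end{document}
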